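# TH-SGD: Topology-Hiding Decentralized SGD in Dynamic Networks and the Exact Round Complexity of Hiding Contacts

Claude

*Autonomous unpublished manuscript*

In a mobile network, the record of who met whom can be as sensitive as the training data, and decentralized learning algorithms expose it. Known protocols that hide the topology are designed for a fixed graph. We show that it can also be hidden when the graph changes arbitrarily in every round and is only required to stay connected. With $n$ nodes, of which any $t\le n-2$ may collude, topology-hiding summation takes exactly

$$n-1+\frac{t(t+1)}2$$

rounds. The lower bound holds under any cryptographic assumption and any setup, even if only one contact must be hidden. The matching protocol uses the decisional Diffie–Hellman (DDH) assumption, a directory of public keys, and $n^{O(t)}$ ciphertexts per input bit. For constant $t$, we also remove the directory at polynomial cost. As an application, we obtain a differentially private SGD algorithm that hides all contacts between honest nodes and converges at rate $O(1/\sqrt{Kn})$ in $K$ rounds, for large $K$.

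## 1. Introduction

In decentralized learning, $n$ nodes communicate with their neighbors to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ depends on the data of node $i$. Motivated by vehicular and IoT networks, Yuan et al. [1] asked whether this can be done privately, at the usual rate $O(1/\sqrt{Kn})$, when the links change in every round. In their algorithm, each node sends its neighbors a noisy model and its current degree.

That message points to a second secret. A link between two vehicles means that they were in the same place at the same time. The degree reveals such contacts directly, and the speed at which information spreads reveals them indirectly. Protecting the training samples does not address either leak.

For a fixed graph, this problem is solved by topology-hiding computation [2–4]. The protocol for general graphs [4] adds layers of encryption along a walk and removes them by retracing the walk. In a dynamic network, the way back may no longer exist.

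We show that the topology can nevertheless be hidden in the network model of [1], and we determine the cost in rounds.

1. Topology-hiding summation is possible in $\tau=n-1+t(t+1)/2$ rounds.
2. No protocol uses fewer rounds, even on a known ring that misses at most one edge at a time.
3. For constant $t$, the keys can be distributed over the hidden dynamic network itself, in polynomial time and with no setup.
4. SGD can protect both samples and contacts while keeping its linear speedup.

Without hiding, $n-1$ rounds suffice in a dynamic network. On a fixed ring, $O(n)$ rounds suffice with hiding, for every $t$ [3]. Our results show that the two requirements together cost $\Theta(n^2)$ rounds when a constant fraction of the nodes may collude.

Section 2 reviews related work, and Section 3 defines the model. Section 4 gives the algorithm, Section 5 states the results, and Section 6 proves them. Section 7 concludes.

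## 2. Related Work

*2.1. Private Learning in Dynamic Networks.* Lian et al. [5] proved linear speedup for decentralized SGD. Private variants use independent noise [1, 6], correlated noise [7], or secret sharing [8], and several allow changing graphs. Damgård et al. [9, 10] characterized the connectivity needed for unconditionally secure communication in dynamic networks. These works protect inputs or messages, rather than the graph. Our communication model is that of Kuhn et al. [11].

*2.2. Topology-Hiding Computation.* Hinkelmann and Jakoby [12] showed that unconditional hiding is impossible in general. Moran et al. [2] introduced the computational notion. They and Hirt et al. [13] treated graphs of small diameter, Akavia and Moran [3] treated rings and trees, and Akavia et al. [4] treated all fixed connected graphs. Later work considered crashes with bounded leakage [14] and unknown delays on a fixed graph [15], partly using secure hardware. To our knowledge, no earlier protocol hides an arbitrary sequence of connected graphs.

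We borrow layered OR-homomorphic encryption from [3, 4], routing by local permutations from [4], and key-free rerandomization from [16]. Our mixing estimate follows the approach of [17]. Pairwise masks [18] and divisible noise [19] are standard. The closest precedent for our lower bound is the impossibility proof of [2] for adversaries that crash nodes. Here the adversary follows the protocol and the graph is never disconnected.

## 3. System Model and Problem Description

The nodes $\mathcal V=\{1,\dots,n\}$ know $n$ and their own identities, and run in synchronous rounds. A *network* is a sequence $\mathcal G_1,\mathcal G_2,\dots$ of connected undirected graphs on $\mathcal V$, fixed in advance and unknown to the nodes. In round $k$, every node chooses a message, and its neighbors in $\mathcal G_k$ then receive that message with the sender's identity. A *contact* is an edge together with a round in which it is present.

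Connectivity implies that a set of informed nodes grows in each round until it equals $\mathcal V$. Likewise, in $r$ rounds each node can hear, directly or indirectly, from at least $\min\{n,r+1\}$ nodes, counting itself.

A *setup* gives the nodes initial information that is independent of the inputs and the network. The *state* of a node consists of its input, setup information, coins, and received messages. A *coalition* is a set $C$ of at most $t$ nodes, where $1\le t\le n-2$. Its members follow the protocol, and its *view* is the list of their final states. The other nodes are *honest*.

TABLE 1: Frequently used notations.

| Notation | Description |
|---|---|
| $t$ | Largest coalition size |
| $\tau$ | $n-1+t(t+1)/2$ |
| $\lambda$ | Security parameter |
| $\mathbb G,\ g,\ q$ | Group, generator, and prime order |
| $\alpha_S$ | $\sum_{i\in S}\alpha_i$, where $\alpha_i$ is a secret of node $i$ |
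| $K$ | Number of rounds used for learning |

The words efficient and negligible refer to $\lambda$, and tests may be nonuniform.

**Definition 1** (topology hiding, after [2]). A protocol is *topology-hiding* if an efficient simulator produces views that are computationally indistinguishable from the real ones, for every coalition, input vector, and network. The simulator receives only the coalition, its inputs, the contacts involving its members, and the output.

The lower bound needs only a much weaker property.

**Definition 2** (contact privacy). A protocol is *$(\varepsilon,\delta)$-contact-private* if the following holds for every coalition and input vector. Whenever two networks differ in one contact between honest nodes, every efficient test $\Theta$ satisfies

$$\mathbb P[\Theta(\mathrm{view})=1]\le e^{\varepsilon}\,\mathbb P[\Theta(\mathrm{view}')=1]+\delta.\tag{2}$$

Topology hiding implies (2) with $\varepsilon=0$ and negligible $\delta$.

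We use the following assumptions where indicated.

(1) *DDH.* Let $\mathbb G$ be the group of squares modulo a safe prime $2q+1$. For uniform $\alpha\in\mathbb Z_q$, polynomially many pairs $(A,A^\alpha)$ with independent uniform $A$ are indistinguishable from independent uniform pairs, even given $g^\alpha$. This is equivalent to the usual DDH assumption, and it yields pseudorandom functions [20].

(2) *Learning.* We have $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi)$. The function $f$ has an $L$-Lipschitz gradient and finite infimum $f^*$. Samples are independent, and stochastic gradients are unbiased, with variance at most $\sigma^2$ and norm at most $G$, where $\sigma,G>0$.

## 4. Algorithm

Node $i$ has a uniform secret $\alpha_i\in\mathbb Z_q$, and a public directory lists $g^{\alpha_i}$. Everyone can therefore compute $g^{\alpha_S}$ for each $S\subseteq\mathcal V$.

A *ciphertext for $S$* is a pair $(A,B)\in\mathbb G^2$, with plaintext $B/A^{\alpha_S}$. The plaintext $1$ represents the bit $0$, and every other plaintext represents the bit $1$. Multiplying ciphertexts coordinatewise multiplies their plaintexts. Define

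$$\mathrm{Refresh}_S(A,B)=(A^\rho g^r,\ B^\rho g^{r\alpha_S}),\qquad \mathrm{Strip}_i(A,B)=(A,\ B/A^{\alpha_i}),\tag{3}$$

where $\rho,r\in\mathbb Z_q$ are fresh and uniform. For $i\notin S$, stripping turns a ciphertext for $S\cup\{i\}$ into one for $S$ with the same plaintext.

Algorithm 1 first floods the inputs under keys that no coalition holds. It then shrinks the key sets one node at a time. The schedule ensures that a ciphertext from an honest node is readable by a coalition only when it already carries the final answer.

> **ALGORITHM 1: Hidden OR, at node $i$ with input bit $b_i$.**
>
> **for** stage $s=t+1,t,\dots,1$, in parallel for all $S\subseteq\mathcal V$ with $|S|=s$, **do**
>
> 1. If $s=t+1$, set $c_S=(1,g^{b_i})$. If $s\le t$, set $c_S=\mathrm{Strip}_i(c_{S\cup\{i\}})$ when $i\notin S$, and $c_S=(1,1)$ when $i\in S$.
> 2. Run $n-1$ rounds if $s=t+1$, and $s$ rounds otherwise. In each round, replace $c_S$ by $\mathrm{Refresh}_S(c_S)$, send it, and multiply it by all ciphertexts for $S$ received in that round.
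>
> **Output** the bit represented by $c_{\{i\}}$.

The algorithm takes $n-1+\sum_{s=1}^t s=\tau$ rounds.

*Hidden Sum* adds vectors $z_i\in\mathbb Z_Q^d$. The directory lists a second, independent public key for each node, so every pair $i,j$ shares a Diffie–Hellman key. From this key and the number of the call, they derive a pseudorandom mask $m_{ij}=m_{ji}\in\mathbb Z_Q^d$. Node $i$ forms

$$y_i=z_i+\sum_{j>i}m_{ij}-\sum_{j<i}m_{ij}.\tag{4}$$

Each bit of each $y_i$ is announced by a parallel copy of Algorithm 1 in which the other nodes input $0$. Everyone outputs $\sum_i y_i=\sum_i z_i$.

*TH-SGD* starts from $x_0=0$. Put $h=\min\{G,\sigma\}/\sqrt d$, $\Delta=4\sqrt d\,G/h$, and $a=e^{-\varepsilon/\Delta}$. In iteration $j$, each node performs four steps.

(i) *Compute gradients:* evaluate stochastic gradients at $x_j$ on $\tau$ unused samples. Round each coordinate without bias to an adjacent multiple of $h$, add the $\tau$ vectors, and divide by $h$.

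(ii) *Add noise:* to each coordinate, add the difference of two independent negative binomial variables with generating function $\big((1-a)/(1-aw)\big)^{1/(n-t)}$.

(iii) *Communicate:* compute the total $Z_j$ by Hidden Sum, with $Q$ large enough that overflow has negligible probability.

(iv) *Update:* set $x_{j+1}=x_j-\gamma hZ_j/(n\tau)$.

## 5. Main Results

**Theorem 3.** *Assume DDH, and let $n^t$ be polynomial in $\lambda$. Hidden OR and Hidden Sum take $\tau$ rounds, are correct except with negligible probability, and are topology-hiding on every network. One directory serves polynomially many calls. A message of Hidden OR contains at most $\min\{n^{t+1},2^n\}$ ciphertexts.*

For the lower bound, let $O$ be the ring $1,2,\dots,n,1$. A *ring network* is a network in which every graph is $O$ or $O$ with one edge removed.

**Theorem 4.** *Consider an efficient $T$-round protocol, with any setup, that is $(\varepsilon,\delta)$-contact-private on ring networks. Let its input be chosen uniformly from two vectors that differ only at the last $m$ nodes, where $1\le m\le n-t-1$. Suppose that node 1 efficiently identifies the vector, with error probability at most $\eta$ on every ring network. Put $J=t(t+3)/2$. If $e^{\varepsilon J}(\eta+J\delta)<1/2$, then*

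$$T\ge n-m+\frac{t(t+1)}2.\tag{5}$$

In particular, (5) applies to error-free protocols with pure contact privacy for any finite $\varepsilon$. It also covers learning tasks in which the model of node 1 must reflect the data of the last $m$ nodes. Taking $m=1$ gives the main conclusion.

**Corollary 5.** *Fix $n$ and $1\le t\le n-2$, assume DDH, and allow a setup. The minimum number of rounds for topology-hiding OR or summation in dynamic networks is exactly $n-1+t(t+1)/2$.*

The directory can itself be built over the hidden network.

**Theorem 6.** *Assume DDH and let $t$ be constant. Without any setup, there is a topology-hiding broadcast protocol for all networks, with negligible error and cost $(n\lambda)^{O(t)}$. After it has been used once to distribute the public keys, Theorem 3 applies to all later calls.*

As in [2], running a general secure computation protocol over this broadcast channel extends the result to every efficiently computable function.

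For large $t$, a stronger setup makes the messages short. A *sealed program* is a deterministic stateless program that its holder can run but cannot inspect. It models stateless secure hardware or ideal obfuscation. Tests may query the coalition's programs, and the simulator must answer these queries. Theorem 4 holds in this model too, since its proof only reruns the nodes' computations.

**Theorem 7.** *With sealed programs and one-way functions, topology-hiding OR takes $\tau$ rounds and cost polynomial in $n$ and $\lambda$, for every $t\le n-2$.*

**Corollary 8.** *Under the hypotheses of Theorem 3 and assumption (2), run TH-SGD for $K$ rounds, where $K$ is a multiple of $\tau$ and polynomial in $\lambda$. The view of any coalition is indistinguishable from a random variable that does not depend on contacts between honest nodes and is $\varepsilon$-differentially private in each honest sample, over the whole run. With $D=f(0)-f^*$ and a suitable $\gamma$, up to a negligible term,*

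$$\frac{\tau}{K}\sum_{j<K/\tau}\mathbb E\|\nabla f(x_j)\|^2\le\frac{2LD\tau}{K}+4\sqrt{\frac{LD}{Kn}\left(\sigma^2+\frac{16d^2G^2}{(n-t)\tau\varepsilon^2}\right)}.\tag{6}$$

## 6. Result Analysis

### 6.1. Privacy Analysis

Let $b=\bigvee_i b_i$. Define the *ideal bits* by running Algorithm 1 on unencrypted bits, with OR in place of multiplication.

**Lemma 9.** *At the end of each stage, all ideal bits of that stage equal $b$. In a stage $s\le t$, a node outside $S$ sends the ideal bit $b$ for $S$ in every round.*

*Proof.* If $b=0$, all bits are $0$. Let $b=1$. The first stage lasts $n-1$ rounds, so it informs every node. Suppose that stage $s+1$ ends with all bits equal to $1$. Then every node outside $S$ starts stage $s$ with the bit $1$ for $S$ and keeps it. Only the $s$ members of $S$ remain, and $s$ rounds inform them. ∎

*Proof of Theorem 3.* Let $\mathrm{Enc}_S(0)$ be the distribution of $(g^r,g^{r\alpha_S})$ for uniform $r$, and let $\mathrm{Enc}_S(1)$ be uniform on $\mathbb G^2$. By (3), refreshing a ciphertext that represents $\beta$ gives a sample of $\mathrm{Enc}_S(\beta)$, independent of the past given the keys.

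A product of such samples has plaintext $1$ if all their bits are $0$, and a uniform plaintext otherwise. It therefore represents their OR, except with probability $1/q$. By induction and a union bound, with overwhelming probability every ciphertext about to be refreshed or output represents its ideal bit. Lemma 9 now gives correctness.

The same induction shows that the view changes negligibly if every honest node sends independent samples of $\mathrm{Enc}_S(\beta)$, where $\beta$ is its ideal bit. These samples can be generated from public keys.

Take the honest nodes $u$ in turn. Replace by a uniform pair every remaining honest sample of $\mathrm{Enc}_S(0)$ with $u\in S$. Each step is indistinguishable under DDH. Indeed, the reduction chooses all secrets except $\alpha_u$ and maps a challenge pair $(A,B)$ to $(A,BA^{\alpha_{S\setminus\{u\}}})$.

Now every honest ciphertext for a set $S\not\subseteq C$ is uniform. If $S\subseteq C$, then $|S|\le t$ and the honest sender lies outside $S$. By Lemma 9, it sends $\mathrm{Enc}_S(b)$. The simulator can thus generate all honest messages from $b$, deliver them along the coalition's contacts, and run the coalition's nodes. The argument applies to polynomially many calls at once.

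For Hidden Sum, it remains to simulate $y_1,\dots,y_n$. By DDH and pseudorandomness, the masks between honest nodes can be replaced by independent uniform vectors. The honest $y_i$ are then uniform subject to their sum. That sum is the output minus $\sum_{i\in C}y_i$, which the simulator knows. ∎

### 6.2. Round Complexity Analysis

The idea is to show that a group of nodes could be cut off for several rounds and still find the answer, although a legal network is never disconnected. Let $I_s$ be the graph whose only edges form the path $1,2,\dots,s+1$. For any procedure that guesses the input vector, its *error* is its largest error probability over ring networks. Put $\phi(\eta)=e^\varepsilon\eta+\delta$.

**Lemma 10.** *Let $s\le t$ and $s+1\le k\le T$. Suppose that an efficient procedure $\mathcal A$ guesses the input from the states of nodes $1,\dots,s$ after round $k$, with error at most $\eta'$. Then an efficient procedure guesses it from the states of nodes $1,\dots,s+1$ after round $k-s-1$, with error at most $\phi^{s+1}(\eta')$.*

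*Proof.* We prove the following statement for $j=0,\dots,s+1$.

$(H_j)$ If any ring network of length $k-j$ is followed by $j$ rounds of $I_s$, then $\mathcal A$ errs with probability at most $\phi^j(\eta')$.

The hypothesis is $(H_0)$. The lemma follows from $(H_{s+1})$, because the states of nodes $1,\dots,s+1$ suffice to simulate the rounds of $I_s$.

Assume $(H_j)$ with $j\le s$, and fix a ring network $\Pi$ of length $k-j-1$. Let $e=\{1,n\}$ and $e'=\{s+1,s+2\}$. Consider the ring networks

$$\mathcal G=(\Pi,\ O,\ O-e',\ O-e',\dots),\qquad \mathcal G'=(\Pi,\ O-e',\ O-e',\ O-e',\dots).\tag{7}$$

They differ in one contact, whose endpoints lie outside $C=\{1,\dots,s\}$.

From its view, $C$ can *replay* the $j+1$ rounds that follow $\Pi$. In the replay, node 1 receives nothing from node $n$, and node $s$ receives the messages that it really received from node $s+1$. Messages inside $C$ are recomputed with the same coins. The coalition then applies $\mathcal A$ to the resulting states.

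We claim that, on either network, the replay gives exactly the states that would arise if $e$ were deleted in these $j+1$ rounds. Compare the executions with and without $e$. After the first of these rounds, only nodes $1$ and $n$ can have different states. In later rounds $e'$ is absent, so nodes $2,\dots,s+1$ have only their neighbors in $I_s$. Hence, after $r$ rounds, the only nodes among $1,\dots,s+1$ whose states can differ are $1,\dots,r$. The messages of node $s+1$ depend on its states after at most $j\le s$ rounds. They are therefore the same in both executions, which proves the claim.

On $\mathcal G$, the replay thus corresponds to the ring network $(\Pi,O-e)$ followed by $j$ rounds of $I_s$. By $(H_j)$, it errs with probability at most $\phi^j(\eta')$. On $\mathcal G'$, it corresponds to $\Pi$ followed by $j+1$ rounds of $I_s$.

For each of the two input vectors, apply (2) to the event that the replay guesses wrongly. Averaging the two inequalities gives $(H_{j+1})$. ∎

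*Proof of Theorem 4.* Suppose that (5) fails. After appending idle rounds, we may assume $T=n-m-1+t(t+1)/2$. Apply Lemma 10 for $s=1,\dots,t$, starting from the guess of node 1. This moves back $\sum_{s=1}^t(s+1)=J$ rounds. We obtain a procedure that uses the states of nodes $1,\dots,t+1$ after round

$$T-J=n-m-t-1\ge0,\tag{8}$$

and has error at most $\phi^J(\eta)\le e^{\varepsilon J}(\eta+J\delta)<1/2$.

On the fixed path $O-\{1,n\}$, these nodes are at distance at least $n-m-t$ from the last $m$ nodes. By (8), their states are independent of the choice of input vector. The error is therefore at least $1/2$, a contradiction. ∎

*Remark 11.* The proof is unchanged if nodes send a different message to each potential neighbor. If nodes also learn their neighbors before sending, differences start one node further along the ring. For $t\le n-3$, the induction then holds for $j\le s-1$, and (5) decreases by only $t$. This covers the degree information used in [1].

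### 6.3. Removing the Directory

A *token* is a pair $(A,B)\in\mathbb G^2$ with $A\ne1$, and its *slope* is $\log_A B$. Raising both entries to a uniform nonzero power *rerandomizes* the token, giving a uniform token of the same slope. Replacing $B$ by $BA^\alpha$ *shifts* the slope by $\alpha$.

A *blank* is a uniform token obtained by squaring random residues. Square roots modulo $2q+1$ are easy to compute, so a reduction can supply correctly distributed coins for any given blank.

Tokens travel in parallel *channels*. In an *exchange round* of a channel, each node holds a list of $\ell\ge2n$ tokens, where $n$ divides $\ell$. A *slot* is a position in such a list. Node $v$ rerandomizes its tokens, permutes them uniformly, cuts the list into $n$ equal blocks, and sends it. For each neighbor $w$, it then replaces its own block $w$ by block $v$ of $w$'s list. A *mix* consists of

$$\Lambda=4n^2\lambda\left\lceil8n^5\ln(4n^2)\right\rceil+1$$

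exchange rounds.

**Lemma 12.** *Fix a node $u$ and a starting slot. In a mix on any network:*

*(a) the token visits $u$, except with probability $e^{-\lambda}$;*

*(b) up to total variation distance $e^{-\lambda}$, its final slot is uniform and independent of the coins of all nodes other than $u$.*

*Proof.* Follow two distinct tokens. The ordered pair of nodes holding them is a Markov chain. Since the exchange is an involution on slots, each step is reversible for the distribution $\pi$ induced by a uniform ordered pair of distinct slots. Every state has $\pi$-mass at least $1/(2n^2)$.

Both tokens stay put with probability at least $1/(2n^2)$. The same bound holds for moving one token along a given edge while the other stays. Any two states are joined by at most $2n$ such moves. By Cauchy–Schwarz, the Dirichlet form of any function $\psi$ is at least

$$\frac{(\max\psi-\min\psi)^2}{8n^5}\ge\frac{\mathrm{Var}_\pi\psi}{8n^5}.$$

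The holding probability bounds the least eigenvalue below by $-1+1/n^2$. Each round therefore contracts mean-zero functions in $L^2(\pi)$ by a factor $1-1/(8n^5)$.

It follows that, from any state, after $\lceil8n^5\ln(4n^2)\rceil$ rounds both tokens are at $u$ with probability at least $\pi(u,u)/2\ge1/(4n^2)$. Repeating this $4n^2\lambda$ times, they start some round together at $u$, except with probability $e^{-\lambda}$. This proves (a).

For (b), condition on the other nodes' coins. Transpose the two tokens in $u$'s permutation at their first meeting there. This is a measure-preserving involution that exchanges their final slots. So the distance between the two conditional laws is at most the conditional probability of no meeting. Average over the second starting slot, and then over the coins. The first average is the uniform law, because the routing is a bijection of slots. ∎

*Proof of Theorem 6.* Let node $z$ wish to broadcast a bit $b$. Put

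$$N=\binom n{t+1},\quad M_1=2nN,\quad M_{s+1}=\Lambda M_s,\quad M=M_{t+1},\quad p=\frac1{n^{2t+3}NM}.\tag{9}$$

In one *trial*, each node $u$ draws fresh secrets $\alpha_u,\alpha'_u$. It starts with $M_1$ blanks in channel $\{u\}$. If $b=1$, node $z$ replaces one of them by the *live token* $(g,g^{\alpha_z})$. The trial has three phases.

*Ascent.* For $s=1,\dots,t$, every channel $S$ with $|S|=s$ runs $\Lambda$ exchange rounds. A node $u\notin S$ enters each round with $M_s$ new blanks and stores the list it holds afterwards. At the end, it shifts all stored tokens by $\alpha_u$. They become its list in channel $S\cup\{u\}$.

*Transfer.* Here $S$ and $S'$ range over sets of size $t+1$.

1. In channel $S$, nodes outside $S$ take $M$ blanks, and the channel is mixed.
2. Each node cuts its list into $N$ equal parts. Part $S'$ becomes its list in channel $(S,S')$.
3. Channel $(S,S')$ performs $2t+2$ steps. First each $u\in S'$ in turn shifts its list by $\alpha'_u$, and then each $u\in S$ in turn shifts its list by $-\alpha_u$. In every step, all other nodes replace their lists by blanks, and the channel is then mixed.
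4. For each $S'$, every node concatenates its lists from the channels $(S,S')$. The resulting channel $S'$ is mixed, and nodes outside $S'$ drop their lists. The remaining slots are called *top slots*.

*Descent.* For $s=t,\dots,1$, every channel $S$ with $|S|=s$ runs $\Lambda$ exchange rounds. Members of $S$ start with $M_s$ blanks. A node $u\notin S$ shifts its list from channel $S\cup\{u\}$ by $-\alpha'_u$ and cuts it into $\Lambda$ batches. It enters each round with the next batch and discards what it holds afterwards.

Node $v$ records a *hit* if its final list in channel $\{v\}$ contains a token of slope $\alpha'_v$. The protocol runs $\lceil\lambda/p\rceil$ independent trials, and a node outputs $1$ if it records any hit. The cost is $(n\lambda)^{O(t)}$.

We first establish two routing facts, each valid up to negligible error.

**(F1)** *If $b=1$, each top slot receives the live token with probability $p$, independently of the coalition's coins and all descent coins.* By Lemma 12(a), the live token leaves $S$ at each level of the ascent, so it reaches the transfer. Apply Lemma 12(b), with an honest node $u$, to each mix on its route. The token enters a given $S'$ with probability $1/N$, survives step 3 with probability $n^{-2t-2}$, and reaches a given slot with probability $1/(nM)$. Its slope is then $\alpha'_{S'}$.

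**(F2)** *In the descent, every token sent by a node outside its channel, and every token in a final list, comes from a top slot.* By Lemma 12(a) and a union bound, all initial blanks of members of $S$ leave $S$ and are discarded. The claim follows by induction on the levels. This event depends only on the descent coins and the network.

*Correctness.* Distinct final slots come from distinct top slots. If $b=1$, a given node therefore records a hit in one trial with probability at least $M_1p$ minus a negligible term, and hence at least $p$. If $b=0$, every token descends from a blank and gives a hit with probability $1/q$.

*Hiding.* It suffices to simulate one trial. Condition on all permutations. Every token then has a known ancestor and a known sequence of shifts. A token sent by an honest node is a fresh uniform token of the resulting slope.

Take the blanks in turn, and replace all honest transmissions of a blank's descendants by independent uniform tokens. Each step is indistinguishable under DDH. The reduction uses the first challenge pair as the blank, and applies the known shifts to the other pairs.

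The honest secrets now occur only in transmissions of the live token. Take these secrets in turn, and likewise replace every honest transmission whose slope includes the secret.

This replaces all honest transmissions in the ascent, because there the live token is sent only by members of its channel. It replaces all those in the transfer, where the slope always includes secrets of $t+1$ distinct nodes. It also replaces those in descent channels $S\not\subseteq C$.

Call a position in an honest node's message *exposed* if it belongs to a descent channel $S\subseteq C$. The set of exposed positions depends only on $C$. A token occupies at most one of them: afterwards it is held only by members of $S$ until it is discarded. By (F2), distinct exposed positions therefore come from distinct top slots.

Let $X$ be the exposed position of the live token, if there is one. By (F1), up to negligible error, $X$ equals each exposed position with probability $bp$, independently of the coalition's coins. This law does not depend on the network.

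The simulator draws $X$ and the coalition's coins. It fills the honest messages with uniform tokens, except that position $X$, in channel $S$, receives a uniform token of slope $\alpha'_S$. It then runs the coalition along its given contacts.

Finally, broadcast the public keys bit by bit. Simulating these broadcasts requires only the public keys, so the proof of Theorem 3 continues to apply. ∎

### 6.4. Short Messages for Large Coalitions

*Proof of Theorem 7.* All sealed programs share keys for authenticated encryption and for a pseudorandom function. The function derives encryption coins from the holder's identity and the whole query, which includes a nonce. A plaintext consists of a bit and sets $R_1,\dots,R_{t+1}\subseteq\mathcal V$. The program of node $i$ offers three operations.

- *Merge* takes ciphertexts and an extra bit. It encrypts the OR of all the bits and the unions of the corresponding sets.
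- *Stamp$_s$* adds $i$ to $R_s$ and encrypts again.
- *Open* returns the bit if there are distinct nodes $v_s\in R_s$ for $s=1,\dots,t+1$, and returns $\bot$ otherwise.

Put $k_{t+1}=n-1$ and $k_s=k_{s+1}+s$, so $k_1=\tau$. Each node starts with its input bit and empty sets. In every round it sends its ciphertext and merges it with those received, always using fresh random nonces. It applies Stamp$_s$ after round $k_s$, and Open at the end.

After round $k_r$, the plaintext of a node $u$ contains the true OR and satisfies

$$u\in R_r,\qquad |R_s|\ge s\quad(s>r),\tag{10}$$

because $k_r-k_s\ge s-1$. For $r=1$, distinct representatives can be chosen greedily. This proves correctness.

By pseudorandomness and authenticated encryption, we may replace all ciphertexts by encryptions of zeros, keep the plaintexts in a table, and reject ciphertexts outside the table. Only the answers to Open remain to be simulated. Each queried ciphertext is built in a known way from honest messages and from the coalition's own bits and stamps.

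If all these honest messages were sent in rounds up to $k_{t+1}$, every stamp belongs to $C$. There cannot be $t+1$ distinct representatives, so the answer is $\bot$.

Otherwise, let $r$ be least such that one of these messages was sent after round $k_r$, say by $u$. The sets $R_1,\dots,R_{r-1}$ contain only stamps added by the coalition, so the simulator knows them. If they have distinct representatives, (10) extends the choice, first by $u\notin C$ and then greedily. The answer is then the OR of the true output and the coalition's extra bits. If they do not, the answer is $\bot$. ∎

### 6.5. Convergence Rate Analysis

*Proof of Corollary 8.* By Theorem 3, the view can be simulated from the coalition's contacts, data, and coins, together with the totals $Z_j$. We may treat these totals as exact. The exceptional event has negligible probability, and $\|\nabla f\|\le G$ everywhere.

A rounded gradient has $\ell_1$ norm at most $\sqrt d\,G+dh\le2\sqrt d\,G$. Replacing one sample therefore changes the noiseless total of its iteration by at most $\Delta$ in $\ell_1$ norm.

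In each coordinate, the noises of $n-t$ honest nodes add up to a difference of two geometric variables. This difference takes the value $w\in\mathbb Z$ with probability proportional to $a^{|w|}$. So this iteration is $\varepsilon$-differentially private. Given the earlier totals, no other iteration depends on the sample, which proves privacy for the whole run.

The estimator $hZ_j/(n\tau)$ is unbiased for $\nabla f(x_j)$. Rounding adds variance at most $dh^2/4\le\sigma^2$ per sample. Since $2a/(1-a)^2\le2\Delta^2/\varepsilon^2$, the estimator has variance at most

$$v=\frac{2}{n\tau}\left(\sigma^2+\frac{16d^2G^2}{(n-t)\tau\varepsilon^2}\right).\tag{11}$$

For $\gamma\le1/L$, smoothness gives the standard inequality [21]

$$\mathbb Ef(x_{j+1})\le\mathbb Ef(x_j)-\frac\gamma2\mathbb E\|\nabla f(x_j)\|^2+\frac{L\gamma^2v}2.\tag{12}$$

Summing over $j$ bounds the left side of (6) by $2D\tau/(\gamma K)+L\gamma v$. The choice $\gamma=\min\{1/L,\sqrt{2D\tau/(LvK)}\}$ gives (6). ∎

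## 7. Conclusion

Contacts in an arbitrary connected dynamic network can be hidden, and for summation this costs exactly $t(t+1)/2$ rounds beyond flooding. In learning, the extra delay affects only a lower-order term of the convergence bound.

The results concern nodes that follow the protocol, and the security is computational. The DDH protocols have cost exponential in $t$. It remains open whether polynomial cost for every $t$ is possible without sealed programs, and whether the same number of rounds suffices without any setup.
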